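\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\up}{\mathsf{u}}
\newcommand{\kb}[2]{|#1\rangle\langle#2|}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cV}{\mathcal V}
\newcommand{\cU}{\mathcal U}
\newcommand{\cS}{\mathcal S}

\title{Faster Derivatives for Multilinear Polynomials\\ with One Subtraction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The value and all derivatives of a multilinear polynomial in $n$ variables, at a point with nonzero coordinates, reduce to $2^n$ partial sums by $O(2^n)$ multiplications and divisions. With additions only, these sums take exactly $n2^{n-1}$ operations. We prove that in exact arithmetic they can be computed with $2^n\sqrt n\,(\log\log n)^{O(1)}$ additions and one subtraction. The algorithm is a nonuniform straight-line program without multiplications, so it works in every abelian group. It matches the known lower bound $\Omega(2^n\sqrt n)$ up to a power of $\log\log n$. The earlier bound over arbitrary fields was $2^n n^{1/2+o(1)}$; the known bound $O(2^n\sqrt n)$ uses multiplications by rational constants.
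\end{abstract}

\tableofcontents

\section{Introduction}

A multilinear polynomial (MP) in $n$ variables has the form
\[
a(\mathbf x)=\sum_{i\subseteq[n]}q_i,\qquad q_i=c_i\prod_{k\in i}x_k .
\]
Up to a monomial factor, each of its derivatives is a partial sum of the terms $q_i$. For instance, when $n=2$,
\[
a=q_\emptyset+q_1+q_2+q_{12},\quad x_1a'_{x_1}=q_1+q_{12},\quad
x_2a'_{x_2}=q_2+q_{12},\quad x_1x_2a''_{x_1x_2}=q_{12}.
\]

Aronov's fast MP derivatives ($FMPD$) algorithm \cite{Aronov}, a form of Yates's method, finds all the partial sums with $n2^{n-1}$ additions. The main theorem of \cite{Aronov} says that this is optimal when only additions are allowed; see also \cite{Kennes,BF}. That paper asks whether subtractions can help.

Work on the Fourier transform in 2026, starting with \cite{OAI}, showed that cancellation does help. Tomar \cite[Theorem E(a)]{Tomar}, building on a further OpenAI preprint, computes the partial sums over any field with $2^nn^{1/2+o(1)}$ linear operations. In characteristic zero, with multiplications by rational constants, $O(2^n\sqrt n)$ operations suffice. This follows from Ye's extension \cite[Theorem 14.3]{Ye} of a theorem of Alman \cite{Alman}. With integer constants, the bound in \cite[Appendix A]{Ye} for the closely related Walsh--Hadamard transform is $O_\varepsilon(2^nn^{1/2+\varepsilon})$. In the other direction, Morgenstern's method \cite{Morg} shows that the partial sums need $\Omega(2^n\sqrt n)$ additions and subtractions \cite[Remark 5.6]{Tomar}.

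We work in the model of Aronov's question, where the partial sums are formed without any multiplications. Theorem~\ref{main} reduces the factor $n^{o(1)}$ to $(\log\log n)^{O(1)}$, and a single subtraction is enough. The theorem is an asymptotic statement about the existence of straight-line programs in exact arithmetic. Its proof is given in full. Section~\ref{fft} identifies the ideas that come from the work on Fourier transforms.

\section{Algorithm for Multilinear Polynomial Derivatives with Subtractions}

We keep the three steps of \cite{Aronov}, assuming that all $x_k\ne0$:
\begin{enumerate}
\item Form the terms $q_i$.
\item Form the partial sums
\begin{equation}\label{sums}
a_i=\sum_{j\supseteq i}q_j\qquad(i\subseteq[n]).
\end{equation}
\item Divide $a_i$ by $\prod_{k\in i}x_k$ to get the derivative in the variables $x_k$, $k\in i$.
\end{enumerate}
Only Step 2 changes. Up to the signs of its outputs it is multiplication by $Q^{\otimes n}$, where
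\[
Q=\begin{pmatrix}1&1\\0&-1\end{pmatrix},\qquad Q^2=1 .
\]
For a set $J$ of index bits, the \emph{flip} $Q_J$ applies $Q$ on every bit of $J$. Flips are commuting involutions.

The algorithm alternates two reductions. Up to powers of $\log\log n$, Lemma~\ref{long} turns the flip of $m$ blocks of bits into $\sqrt m/\log n$ long sums of short flips. Lemma~\ref{transfer} replaces each long sum by $\log n$ sums with only $(\log n)^{O(1)}$ terms. The other lemmas implement these reductions over the integers.

\subsection{Operators and their costs}

Logarithms are binary, $\poly$ denotes a fixed polynomial bound, and $[A,B]=AB-BA$. We write $\kb{x}{x'}$ for the matrix unit in row $x$ and column $x'$, and put $\sigma=\kb10$ on one bit.

An \emph{operator} is a square integer matrix indexed by a product of finite sets, called \emph{registers}. It acts as the identity on registers not mentioned. It is \emph{monomial} if each row and column has at most one nonzero entry, equal to $\pm1$.

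An operator $A$ of order $N$ has \emph{cost $c$ with $s$ spare bits} if it can be applied to $2^s$ independent vectors with $cN2^s$ additions and subtractions. The constant $0$ is available. In the end the spare bits will be other index bits of the same array. The \emph{extra bits} of a reduction are the spare bits it needs beyond those of the operators it calls. We use four rules.

\paragraph{(R1)} A monomial operator costs at most $1$, and a diagonal operator with $k$-bit entries costs $O(k)$. Costs add under products, and under sums with an additional $1$. A direct sum costs at most the maximum of the costs. Spare bits are reused in all these operations.

\paragraph{(R2)} Suppose that a direct sum of $K$ copies of $A$ is a submatrix of $A'$, occupying a fraction $\delta$ of its rows. Then $A$ costs at most $2/\delta$ times as much as $A'$, with $\lceil\log K\rceil$ extra bits. In particular, auxiliary registers are paid for by extra bits.

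\paragraph{(R3)} Suppose that each nonzero entry of $A$ changes two given integer functions of the index by at most $1$. Then the part of $A$ with prescribed changes is obtained by nine calls to $A$: select inputs and outputs by the residues of these functions modulo $3$.

\paragraph{(R4)} Let $\cV$ be a register of $M$, and let $\cX,\cY\subset\cV$ be disjoint sets of size $\varepsilon|\cV|$. Declare $\cV$ and any further registers \emph{private}, and the rest \emph{shared}. Form $P=\lceil1/(4\varepsilon)\rceil$ copies $M^{(p)}$, each with its own private registers. Then the block $M[\cY,\cX]$ costs $O(1)$ times as much as $\sum_pM^{(p)}$.

To see this, keep the columns in which one copy of $\cV$ lies in $\cX$ and all others lie outside $\cX\cup\cY$. Keep the analogous rows for $\cY$. Each summand changes only one copy of $\cV$, so the submatrix is a direct sum of copies of the block. Its share of the rows is $P\varepsilon(1-2\varepsilon)^{P-1}\ge1/8$, and (R2) applies.

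\subsection{Sums of monomial operators}

The basic sum is $\Lambda_r=\sigma_1+\dots+\sigma_r$ on $r$ bits.

A \emph{counter} is a register with values $y=0,1,\dots$ up to some maximum. Let $\up$ increase $y$ by one and annihilate the maximal value. Let $\partial$ send $|y\rangle$ to $y|y-1\rangle$. Then $[y,\up]=\up$, and $[\partial,\up]$ is diagonal and equals $1$ except at the maximum. In a construction with $r$ counters we give each $2r$ values. At least half of the indices then have no counter at its maximum. Whenever $[\partial,\up]$ occurs in a final expression, we replace it by $1$ using (R2).

Call a family of operators \emph{tame} if it consists of commuting signed permutations, or of monomial operators on distinct registers. A polynomial is \emph{set-multilinear} if its variables form classes and each term contains exactly one variable from each class.

\begin{lemma}\label{counter}
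Let $\tau\ge\log 2r$ bound the costs of $\Lambda_1,\dots,\Lambda_r$, and let $M_1,\dots,M_r$ be tame. The following hold with $O(r\log2r)$ extra bits.
\begin{enumerate}
\item[(a)] The operator $\sum M_k\partial_k$ costs $O(\tau)$. So does any set-multilinear polynomial in the $M_k$ of bounded degree with bounded integer coefficients.
\item[(b)] Suppose that every subfamily of the operators $b_1,\dots,b_r$ has a sum of cost at most $f$. Then $\sum b_k\up_k$ and $\sum b_k\partial_k$ cost $O(f+\tau)$. So does $\sum M_kb_k$, if every $M_k$ commutes with every $b_l$.
\end{enumerate}
\end{lemma}

\begin{proof}
For any operators $b_k$ that do not act on the counters,
\begin{equation}\label{down}
\sum b_k\partial_k=\Big[\sum b_k\up_k^{\top},\ \sum\tbinom{y_k+1}{2}\Big].
\end{equation}

(a) Suppose first that the $M_k$ act on distinct registers. Split $M_k\up_k$ by the parity of the initial counter value. In either part, no index is both a nonzero row and a nonzero column. Hence the sum of these parts over $k$ is, up to diagonal sign matrices, a direct sum of operators $\Lambda_j$ with $0\le j\le r$. So $\sum M_k\up_k$ costs $O(\tau)$. For commuting signed permutations, $\sum M_k\up_k$ is the conjugate of $\sum\up_k$ by $\prod M_k^{y_k}$. The same arguments apply to $\up_k^\top$, and \eqref{down} gives the first claim.

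For a polynomial, start with its value at $(y_k)$, a diagonal operator of cost $O(\log2r)$. For each class, a commutator with the sum of its $\up_k$ replaces its $y_k$ by $\up_k$. Then, for each class, a commutator with the sum of its $M_k\partial_k$ replaces $\up_k$ by $M_k$.

(b) The operator $\sum b_k(y_k\bmod2)$ is a direct sum of sums of subfamilies. Its commutator with $\sum\up_k$ is $\sum b_k\up_k(-1)^{y_k}$. Conjugation by $\prod(-1)^{\binom{y_k}2}$ removes the signs. Treat $\up_k^\top$ likewise and use \eqref{down}. Finally,
\begin{equation}\label{sep}
\sum M_kb_k=\Big[\sum M_k\partial_k,\ \sum b_k\up_k\Big].
\end{equation}
\end{proof}

\begin{lemma}\label{copies}
Let $A=A_1+\dots+A_w$, with the registers divided into private and shared ones. Suppose that every sum $\sum_pA^{(p)}_{\omega(p)}$ over at most $w$ copies costs at most $f$. Let $\tau$ be as in Lemma~\ref{counter} for $r=3w^2$. Then $A$ costs $O(f+\tau)$. The extra bits are those of $w$ copies of the private registers and $O(w^2\log2w)$ more.
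\end{lemma}

\begin{proof}
Add a private register with values $0,1,\dots,w,\infty$, and take $P=\lceil(w+2)/4\rceil$ copies. With $\omega$ running over $1,\dots,w$,
\[
\Big[\sum_{p,\omega}\kb\infty\omega_p,\Big[\sum_{p,\omega}\kb\omega\omega_pA_\omega^{(p)},\ \sum_{p,\omega}\kb\omega0_p\Big]\Big]
=\sum_p\kb\infty0_pA^{(p)} .
\]
The middle operator is a direct sum of operators of cost at most $f$. The sum of all cyclic shifts of all the new registers costs $O(\tau)$ by Lemma~\ref{counter}(a). The two outer operators are extracted from it by (R3), counting the values $0$ and $\infty$. Now apply (R4).
\end{proof}

The next proof uses the set systems of Frankl and Wilson \cite{FW}. Each unwanted product vanishes either by commutation or by a zero of a low-rank matrix, an idea also found in \cite{Hrubes}.

\begin{lemma}\label{cube}
The operator $\Lambda_r$ costs $\poly(\log2r)$ with $O(r)$ spare bits.
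\end{lemma}

\begin{proof}
Let $r$ be large, and let $\tau$ be as in Lemma~\ref{counter} for $\lceil r^{3/4}\rceil$. We show that $\Lambda_r$ costs $O(\tau)$ with $O(r)$ extra bits. The lemma follows, because this recursion has depth $O(\log\log r)$.

Take $(\ell,\kappa)=(2,16)$ or $(3,27)$. Assign to the indices $k\le r$ distinct words of length $\kappa^2-1$ over an alphabet of size $\lceil r^{1/(\kappa^2-1)}\rceil$. Let $t_k$ be the set of restrictions of word $k$ to $\kappa-1$ positions. These sets have bounded size and lie in a universe of size $O(r^{1/17})$.

If words $k,k'$ agree in $x$ positions, then $|t_k\cap t_{k'}|=\binom{x}{\kappa-1}$. By Lucas's theorem this is $1$ modulo $\ell$ when $\kappa\mid x+1$, and $0$ modulo $\ell$ otherwise. Put
\[
\phi(k,k')=\ell^e\binom{(x+1)/\kappa-1}{\kappa-1}.
\]
Binomial polynomials preserve $p$-adic integers for every prime $p$. So for a large constant $e$ this polynomial in $x$ is integer-valued, and hence an integer combination of the $\binom xj$ with $j<\kappa$. Since $\binom xj$ counts common restrictions to $j$ positions,
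\[
\phi(k,k')=\sum_{\eta}\xi_{k\eta}\xi'_{k'\eta}
\]
with $O(r^{1/17})$ indices $\eta$ and bounded integers $\xi,\xi'$. We have $\phi(k,k)=\ell^e$ and $|t_k|\equiv1\pmod\ell$. For $k\ne k'$, either $\phi(k,k')=0$ or $\ell$ divides $|t_k\cap t_{k'}|$.

Let $z_1,\dots,z_r$ be commuting permutations with $z_k^\ell=1$. Give the indices distinct pairs $(\alpha(k),\beta(k))\in[\lceil\sqrt r\,\rceil]^2$. For each $\beta$ and each element $a$ of the universe, add a register $v_{\beta a}\in\mathbb Z/\ell$ and a counter. Let $H_{\beta a}$ increment $v_{\beta a}$, and put
\[
G_{\alpha a}=\prod_{k:\,\alpha(k)=\alpha}z_k^{\,v_{\beta(k)a}},\qquad
g_k=\prod_{a\in t_k}G_{\alpha(k)a},\qquad
h_k=\prod_{a\in t_k}H_{\beta(k)a}\up_{\beta(k)a}.
\]
Then $g_kh_{k'}=z^{|t_k\cap t_{k'}|}h_{k'}g_k$. Here $z$ is the permutation with pair $(\alpha(k),\beta(k'))$, or $1$ if there is none. Define
\[
A_{\eta\eta'}=\Big[\sum_k\xi_{k\eta'}g_k^{-1},\Big[\sum_k\xi_{k\eta}g_k,\ \sum_k\xi'_{k\eta}\xi'_{k\eta'}h_k\Big]\Big].
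\]
After summation over $\eta,\eta'$, only the terms with three equal indices survive:
\begin{equation}\label{mv}
\sum_{\eta,\eta'}A_{\eta\eta'}=\ell^{2e}\sum_k(2-z_k-z_k^{-1})h_k .
\end{equation}

Apply Lemma~\ref{copies} with $w=O(r^{2/17})$ and the new registers private. Operators of different copies commute. So a sum $\sum_pA^{(p)}_{\omega(p)}$ is one double commutator of three sums over $p$. Each of the three is a set-multilinear polynomial of bounded degree in a tame family of size $O(r^{1/2+3/17})\le r^{3/4}$. The class of a variable is the set of positions underlying its element $a$. Thus \eqref{mv} costs $O(\tau)$. One commutator with $\sum H_{\beta a}^{-1}\partial_{\beta a}$ for each class removes the factors $h_k$.

Finally, pair each bit of $\Lambda_r$ with an extra bit, and fix $j\in\{0,1\}$. Let $z_k$ be an $\ell$-cycle on the four values of pair $k$ that sends $(0,j)$ to $(1,j)$. By (R3) we extract $\sum_k\kb{1,j}{0,j}_k$ times a fixed power of $\ell$. Summing over $j$ gives that multiple of $\Lambda_r$. We have thus obtained both $2^{e_1}\Lambda_r$ and $3^{e_2}\Lambda_r$ for constants $e_1,e_2$. A fixed integer combination of them is $\Lambda_r$.
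\end{proof}

From now on $\tau=\poly(\log2r)$ in Lemma~\ref{counter}.

\begin{lemma}\label{sparse}
Let $M_1,\dots,M_t$ be any monomial operators on at most $a$ bits. Let $b_1,\dots,b_t$ act on other registers, and suppose that every sum of distinct operators among them costs at most $f$. Then $\sum M_\nu\otimes b_\nu$ costs $O(f)+\poly(\log2t)$, with $\poly(t+a)$ extra bits.
\end{lemma}

\begin{proof}
Any sum of $t$ monomial operators costs $\poly(\log2t)$. Indeed, in Lemma~\ref{copies} with all registers private, the required sums are sums of tame families. Now give each distinct $b_\nu$ a counter $k(\nu)$. The operator $\sum M_\nu\up_{k(\nu)}^\top$ is a sum of $t$ monomial operators. Apply \eqref{down}, Lemma~\ref{counter}(b) and \eqref{sep}.
\end{proof}

\begin{lemma}\label{power}
In the setting of (R4), suppose that the copies $M^{(p)}$ commute. Let $d\ge2$ be a power of two. Then $M^d[\cY,\cX]$ costs $O(d)$ times as much as
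\[
\mathcal D=\sum_p\theta_p\otimes M^{(p)},
\]
where the $\theta_p$ are suitable signed permutations on $O(P\log d)$ new bits.
\end{lemma}

\begin{proof}
Let $\zeta$ be the signed cyclic shift on $d/2$ points with $\zeta^{d/2}=-1$. Add registers $c_p\in\mathbb Z/d$. Let $\theta_p$ increment $c_p$ and apply $\zeta^{c_1+\dots+c_{p-1}}$. Then $\theta_p^d=1$, and $\theta_{p'}\theta_p=\zeta\theta_p\theta_{p'}$ for $p<p'$.

The Gaussian coefficients $\binom dj_\zeta$ with $0<j<d$ vanish, since they are divisible by the cyclotomic polynomial $\zeta^{d/2}+1$. The $q$-binomial theorem and induction on $P$ give $\mathcal D^d=\sum_p(M^d)^{(p)}$. Apply (R4).
\end{proof}

We use this lemma to sum the weights of the paths from $\cX$ to $\cY$ in a graph with adjacency matrix $M$. Loops of weight $1$ on $\cY$ bring all paths to the same length $d$.

\subsection{Sums of short products}

The grid and the identity in this subsection follow Alman, as described in \cite[Section 15.2]{Ye}. A \emph{grid} has $D$ rows of $kD$ \emph{markers}. A marker is a register with $k$ values, including $0$ and $\infty$. A \emph{choice} $U$ consists of one marker $U_j$ from each row $j$. Put $N_U=\prod_{\gamma\in U}\kb\infty0_\gamma$.

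\begin{lemma}\label{grid}
There is a family $\cU$ of choices with the following property. If each $A^U$ is a copy of $A$, acting outside the grid on registers that may depend on $U$, then $A$ costs $O(1)$ times as much as $\sum_{U\in\cU}N_U\otimes A^U$.
\end{lemma}

\begin{proof}
Let the grid have $N$ configurations. Call a nonzero entry of some $N_U$ a move. There are $ND^D$ moves. On average a move shares its column with at most $(1+(kD-1)/k)^D\le3D^D$ moves, and likewise its row. Distinct moves in one row or column belong to distinct choices.

Include each choice in $\cU$ independently with probability $1/(12D^D)$. In expectation at least $N/24$ included moves share neither row nor column with another included move. Fix such a family, restrict to these moves, and use (R2).
\end{proof}

Suppose that the markers $\gamma$ index commuting operators $B_\gamma$ with $B_\gamma^2=0$. Let $Y=\sum_{U\in\cU}Y_U$, where $Y_U$ commutes with $B_\gamma$ for $\gamma\notin U$, and $B_\gamma Y_UB_\gamma=0$ for $\gamma\in U$. Write $e_i$ for the elementary symmetric polynomials and $\operatorname{ad}B$ for $[B,\cdot\,]$. The coefficient of $t^D$ in $\prod(1+tB_\gamma)\,Y\prod(1-tB_\gamma)$ is
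\begin{equation}\label{comm}
\sum_{i=0}^D(-1)^ie_{D-i}(B)\,Y\,e_i(B)=\sum_{U\in\cU}\Big(\prod_{\gamma\in U}\operatorname{ad}B_\gamma\Big)Y_U ,
\end{equation}
because the factors with $\gamma\notin U$ cancel and each of the others acts as $1+t\operatorname{ad}B_\gamma$.

Let $\Sigma(r,b)$ be the largest cost of a sum of at most $r$ flips of disjoint sets of $b$ bits. The number of spare bits is suppressed in this notation and is tracked through the extra bits.

\begin{lemma}\label{local}
Let $d\ge\log2r$. Let $A$ be an integer combination of products of at most $d$ factors, with coefficients whose absolute values sum to at most $2^d$. The following hold with $r\poly(d)$ extra bits.
\begin{enumerate}
\item[(a)] If the factors of each product are matrix units on distinct bits, out of $r$ bits, then $A$ costs $\poly(d)$.
\item[(b)] If they are flips of distinct blocks, out of $r$ disjoint blocks of $b$ bits, then $A$ costs $\poly(d)(\Sigma(r,b)+1)$.
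\end{enumerate}
\end{lemma}

\begin{proof}
We use color coding \cite{AYZ}. A random partition of the bits or blocks into $D=d^2$ classes separates the factors of a given product with probability at least $1/2$. So $d+1$ partitions suffice for all products, and we treat them one at a time. Add the identity to the possible factors $E_{j\alpha}$ of each class $j$. We may then assume that $A=\sum_\alpha c_\alpha\prod_{j\le D}E_{j\alpha_j}$.

Within a class, any sum of distinct factors costs $\poly(d)$ in case (a), by Lemmas~\ref{counter} and~\ref{cube}. In case (b) it costs at most $\Sigma(r,b)+2$.

Take a grid whose markers are pairs of bits, with $0=00$ and $\infty=11$. Give each marker $\gamma$ of row $j$ a counter for every factor of class $j$. In case (a) also give it its own copy of the bits of that class, and let $E_{\gamma\alpha}$ act there. In case (b) put $E_{\gamma\alpha}=E_{j\alpha}$; these operators already commute. Start with the diagonal operator
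\[
Y=\sum_{U\in\cU}\sum_\alpha c_\alpha\prod_jy_{U_j\alpha_j},
\]
whose entries have $\poly(d)$ bits. Apply \eqref{comm} with $B_\gamma=-\sigma_\gamma\sum_\alpha\up_{\gamma\alpha}$. Apply it again to the result, with $B_\gamma=\sigma'_\gamma\sum_\alpha E_{\gamma\alpha}\partial_{\gamma\alpha}$. Here $\sigma_\gamma,\sigma'_\gamma$ act on the two bits of the marker.

The outcome is $\sum N_U\otimes A^U$, so Lemma~\ref{grid} applies. Lemma~\ref{counter}(b) bounds the cost of each $B_\gamma$. The usual recurrence applies $e_i(B)$ with $\poly(D)$ calls to them.
\end{proof}

\subsection{Sums of flips}

The next reduction is the main one. Each term of a long sum borrows a few auxiliary cells, and different terms borrow mostly different cells. The errors caused by shared cells form a sum of the same kind, with half as many bits left to flip.

\begin{lemma}\label{transfer}
There is an absolute integer $C\ge4$ with the following property. Let $\lambda,W,b\ge2$ be powers of two with $W\le\min(b,2^\lambda)$, and put $\rho=(\lambda W)^C$. Take $r\le2^\lambda$ disjoint blocks of $b$ bits, and $R\le2^\lambda$ distinct sets $J_\nu$, each a union of at most $\lambda$ blocks. Then $\sum_\nu Q_{J_\nu}$ costs at most
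\[
O(\lambda\log^2W)\sum_{i=0}^{\log W-1}\Sigma(\rho,b/2^i)+\lambda^C\,\Sigma\big(W(r+\rho),b/W\big)+\rho ,
\]
with $\rho(b+r+R)$ extra bits.
\end{lemma}

\begin{proof}
Cut every block into $W$ \emph{atoms} of $b/W$ bits. Give each atom one more bit, its \emph{tag}. Permutations of atoms always move the tags too. For a set $S$ of atoms let $X_S$ complement their tags, and put $F_S=Q_SX_S$, where $Q_S$ leaves tags alone. Since $Q_J=X_JF_J$, Lemma~\ref{counter}(b) reduces our task to sums $E_0=\sum F_{J_\nu}$ over subfamilies.

\emph{Part 1: halving.} Put $I=\log W$. Halving a block $i$ times gives its \emph{pieces of level $i$}. Let $\cS_i$ consist of the unions of at most $\lambda$ pieces of level $i$ that lie within one $J_\nu$. Then $|\cS_i|\le R(\lambda W+1)^\lambda\le(4\lambda W)^\lambda$.

For each $i<I$ add $\lambda$ rows of $h=(8\lambda W)^2$ \emph{cells}. A cell is a new piece of level $i$, with tags. Assign to the sets $S\in\cS_i$ words in $[h]^\lambda$ such that any two agree in at most $\lambda/2$ places. A greedy choice works, because each word excludes at most $2^\lambda h^{\lambda/2}$ words. Let $T_S$ exchange the $j$th piece of $S$ with the cell of row $j$ named by the $j$th letter, for every piece of $S$. Let $C(S)$ be the set of cells used. Then $F_S=T_SF_{C(S)}T_S$.

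Call $F_{C'}$ a \emph{frame} if $C'$ consists of at most one cell from each row. We construct
\[
E_i=\sum_{S\in\cS_i}K_SF_S ,
\]
where $K_S$ is an integer combination of products $L\pi$ of a frame and a permutation of atoms, neither involving cells of level $i$ or higher. The operator $E_0$ has this form. Given $E_i$, put
\[
H_i=\sum_{S\in\cS_i}K_ST_S,\qquad G_i=\sum_{S'\in\cS_i}F_{C(S')}T_{S'},\qquad E_{i+1}=H_iG_i-E_i .
\]
The terms of $H_iG_i$ with $S=S'$ add up to $E_i$. For $S\ne S'$,
\[
L\pi T_S\,F_{C(S')}T_{S'}=\big(LF_{C(S')\setminus C(S)}\big)\,\big(\pi T_ST_{S'}\big)\,F_{S''},
\]
where $S''\subseteq S'$ consists of the pieces that $T_{S'}$ sends into $C(S)$. There are at most $\lambda/2$ such pieces, so $S''\in\cS_{i+1}$. Hence $E_{i+1}$ has the required form, and
\[
E_0=\sum_{i<I}(-1)^iH_iG_i+(-1)^IE_I .
\]
Each of the $2I+1$ operators $H_i,G_i,E_I$ can be written as
\[
E=\sum_\nu c_\nu L_\nu\pi_\nu F_{S_\nu}.
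\]
Here $S_\nu$ has at most $\lambda$ atoms, $\pi_\nu$ moves $O(I\lambda W)$ atoms, and $\sum|c_\nu|\le2^{\poly(\lambda)}$. We now compute such an $E$.

\emph{Part 2: the frames.} Take a grid with $D=\lambda I$ rows, one for each row of cells. Its markers have $2h$ values, among them $0,1,\dots,h+1,\infty$. Give each marker $\gamma$ its own copy of the cells of its row. Let $L_{\gamma a}$ be $F$ on the $a$th of these cells, and put $L_{\gamma,h+1}=1$. Let $a_j(\nu)\in[h+1]$ describe the frame $L_\nu$ in row $j$. Set
\[
B_\gamma=\sum_{a=1}^{h+1}\kb\infty a_\gamma L_{\gamma a},\qquad
Y_U=\sum_\nu c_\nu\prod_j\kb{a_j(\nu)}0_{U_j}\,(\pi_\nu F_{S_\nu})^U ,
\]
where the superscript means that the cells of the markers in $U$ are used. For $\gamma\in U$ we have $Y_UB_\gamma=0$. So \eqref{comm} holds and its right side is $\sum N_U\otimes E^U$. By Lemma~\ref{grid} it suffices to compute the left side.

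The left side is a sum over paths of length $D+2$ in a graph of size $\poly(\lambda W)$. A vertex records the number of factors $B_\gamma$ used so far, whether $Y$ has been used, and the last index $\gamma$ on the current side of $Y$. Edges take increasing indices, with weight $-B_\gamma$ before $Y$ and $B_\gamma$ after it. A final edge leads to the sink.

Multiply $Y$ by $\sigma$ on one new bit; by (R2) this loses only a constant factor. Apply Lemma~\ref{power}, with this bit and the original atoms shared, and the markers and cells private. Different copies commute: only $Y$ touches shared registers, and a product of two copies of $Y$ contains $\sigma^2=0$.

We therefore need $O(D)$ applications of $\mathcal D$. Split $\mathcal D$ into the terms containing $Y$ and the rest, and apply Lemma~\ref{sparse} to each part. The cost of $\mathcal D$ is then $O(1)$ times the sum of
\[
\sum_{i<I}\Sigma(\rho,b/2^i)+\poly(\lambda W)
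\]
and the largest cost of a sum $Y^*$ of distinct copies of $Y$.

\emph{Part 3: the remaining flips.} There are $\poly(\lambda W)$ cells in all copies. So, for $C$ large, the number $n'$ of atoms is at most $W(r+\rho)$, and $\log n'=O(\lambda)$. Let $Y^\circ$ be obtained from $Y^*$ by replacing every $F_{S_\nu}$ with $X_{S_\nu}$. For an atom $s$ with tag $w_s$ put $\Delta_s=Q_s-1$. In a formal variable $t$, define
\[
\Phi_t=\prod_s(1+tw_s\Delta_s)=\sum_it^ie_i,\qquad e_i=e_i\big((w_s\Delta_s)_s\big).
\]
Since $\Delta_s^2=-2\Delta_s$, we have $\Phi_t^{-1}=\Phi_{-t/(1-2t)}$. The operator $\Phi_t$ commutes with permutations of atoms and with marker operators. Moreover,
\[
\Phi_tX_S\Phi_t^{-1}=X_S\prod_{s\in S}(1+t\Delta_s)^{1-2w_s},
\]
which is $F_S$ at $t=1$. Thus $(1-2t)^\lambda\Phi_tY^\circ\Phi_t^{-1}$ is a polynomial of degree at most $2\lambda$ whose value at $1$ is $Y^*$. Truncating its power series gives
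\begin{equation}\label{last}
Y^*=\sum_{i+j\le2\lambda}k_{ij}\,e_iY^\circ e_j,\qquad k_{ij}\in\mathbb Z,\quad|k_{ij}|\le2^{O(\lambda)}.
\end{equation}
For fixed tags, $e_i$ is a polynomial covered by Lemma~\ref{local}(b) with $d=O(\lambda^2)$. So it costs $\poly(\lambda)(\Sigma(n',b/W)+1)$.

On the bits other than tags and markers, $Y^\circ$ acts only by permuting whole atoms. We claim that, at a loss of a factor $2$, the atom length $l=b/W$ may be assumed at most $l_0=\lceil2\log n'\rceil$. The operator is a direct sum over the orbits of the symmetric group on words of $n'$ atoms. The summand depends only on the multiplicities of equal atoms. For $l>l_0$, the fraction of words with a given equality pattern with $k$ classes is at most $2^{-l(n'-k)}\le2^{-l_0(n'-k)}$. For length $l_0$ this fraction is at least half of the latter bound, since $2^{l_0}\ge k^2$. So each type of summand is at most twice as frequent for $l$ as for $l_0$, which proves the claim.

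Each term of $Y^\circ$ now acts on $\poly(\lambda W)$ bits. Expand it into matrix units. By Lemma~\ref{local}(a), $Y^\circ$ costs $\poly(\lambda W)$ with $r\poly(\lambda W)$ spare bits.

Altogether $\mathcal D$ is applied $O(\lambda I^2)$ times, and $I\le\lambda$. With \eqref{last} this gives the stated cost. The cells take $b\poly(\lambda W)$ extra bits. All other auxiliary registers take $(r+R)\poly(\lambda W)$.
\end{proof}

\subsection{Long flips}

The following is a two-level version of the control graph and the elimination by height in \cite[Lemma 15.3 and Appendix D]{Ye}. We cut its paths into short segments and sum them with Lemma~\ref{power}.

\begin{lemma}\label{long}
Let $\lambda\ge16$ and $m\ge\lambda^4$ be powers of two. Let $rm\le2^\lambda$, and let $1\le\mu\le\lambda$ be an integer. Divide each of $r$ disjoint sets of $mb$ bits into $m$ blocks of $b$ bits. There is $t=\poly(rm\lambda^\mu)$ with the following property. If every sum of at most $t$ distinct flips, each of a union of at most $\mu$ blocks, costs at most $f$, then
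\[
\Sigma(r,mb)=O\Big(\frac{\sqrt{m\log(r\lambda)}}{\mu}\Big)\big(f+\poly(\log t)\big),
\]
with $t$ extra bits.
\end{lemma}

\begin{proof}
For an involution $V$ and a new control bit, put
\[
E(V)=\begin{pmatrix}1&0\\V&-1\end{pmatrix},\qquad X=\begin{pmatrix}0&1\\1&0\end{pmatrix}.
\]
Then $E(V)^2=1$ and $(XE(V))^3=-V$.

Let $V_1,\dots,V_m$ be the flips of the blocks of one set. Give each block an \emph{inner} control bit. Divide the blocks into consecutive \emph{groups} of $\lambda^3$, and give each group $g$ an \emph{outer} control bit. The operators $U_g=\prod_{i\in g}E(V_i)$ are commuting involutions. Call $\Omega=\prod_gE(U_g)$ a \emph{sweep}. Using the identity at both levels gives
\begin{equation}\label{nine}
V_1\cdots V_m=\big(X_{\rm in}(X_{\rm out}\Omega)^3\big)^3 ,
\end{equation}
where $X_{\rm in}$ and $X_{\rm out}$ complement all inner and all outer controls.

\emph{The graph.} We write \eqref{nine} as a sum over paths. A vertex consists of a position and one of the $J$ settings of the controls. A sweep has a position before each group, one at its end, and one for each block inside each group. A path either skips a group with weight $\pm1$, or raises its control from $0$ to $1$ and \emph{enters} it. Inside the group it either skips block $i$ with weight $\pm1$, or raises its control with weight $V_i$. We call the latter edge a \emph{working edge}. Edges after the sweeps complement the controls as in \eqref{nine}.

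Join the $r$ resulting graphs in parallel between a common source position and a common sink position. There are at most $20rm$ positions. The paths from source to sink sum to the required operator, with the identity on the controls.

For vertex sets $\cX,\cY,\mathcal P$, let $\Gamma_{\mathcal P}(\cY,\cX)$ be the matrix of sums over nonempty paths from $\cX$ to $\cY$ with no interior vertex in $\mathcal P$. Splitting at the first and last interior vertices in $\mathcal P$ gives
\begin{equation}\label{elim}
\Gamma_\emptyset(\cY,\cX)=\Gamma_{\mathcal P}(\cY,\cX)+\Gamma_{\mathcal P}(\cY,\mathcal P)\big(1+\Gamma_\emptyset(\mathcal P,\mathcal P)\big)\Gamma_{\mathcal P}(\mathcal P,\cX).
\end{equation}

\emph{Exceptional vertices.} Say that $k$ bits are \emph{$u$-unbalanced} if their number of ones differs from $k/2$ by more than $\sqrt{ku}$. By Hoeffding's inequality this has probability at most $2e^{-2u}$. Divide the groups into $\lambda$ equal consecutive \emph{intervals}.

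Let $\mathcal P_2$ contain the vertices at which the outer controls, or the inner controls of some interval, are $2\lambda$-unbalanced. Then
\[
|\mathcal P_2|\le40rm(\lambda+1)e^{-4\lambda}J\le J/(2m).
\]
Obtain $\mathcal P_1$ by adding the vertices at interval boundaries whose $m$ inner controls are $\ln(10r\lambda)$-unbalanced. There are $9r(\lambda+1)$ such positions, so $|\mathcal P_1|\le J/\lambda$.

Within a sweep, controls only rise. Hence a path whose interior avoids $\mathcal P_2$ enters $O(\sqrt m/\lambda)$ groups. It has $O(\sqrt m)$ working edges in each interval, and so $O(\lambda\sqrt m)$ in all.

If its interior avoids $\mathcal P_1$, it has only $O(\sqrt{m\log(r\lambda)})$ working edges. Indeed, in each sweep this bound holds between its first and last interior vertices at interval boundaries. The rest of the path in that sweep lies in at most two intervals. Finally, an unrestricted path has $O(m)$ working edges and enters $O(m/\lambda^3)$ groups.

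\emph{Segments.} Read a path from its start. Cut it whenever it leaves the inside of a group, and whenever it has taken $\mu$ working edges since the previous cut. Apply \eqref{elim} with $\mathcal P_1$, and then apply it to $\Gamma_\emptyset(\mathcal P_1,\mathcal P_1)$ with $\mathcal P_2$. This leaves seven matrices $\Gamma_{\mathcal P}(\cY,\cX)$. In each, $|\cX|,|\cY|\le\delta J$ and every path has at most $d$ segments, where
\[
\begin{array}{c|ccc}
\mathcal P&\mathcal P_1&\mathcal P_2&\emptyset\\\hline
\delta&1&1/\lambda&1/m\\
d&O(\sqrt{m\log(r\lambda)}/\mu)&O(\lambda\sqrt m/\mu)&O(m/\mu).
\end{array}
\]

For each matrix form a new graph. Its vertices are those outside $\mathcal P$, together with separate copies of $\cX$ and $\cY$ padded to size $\delta J$. Its edges are the segments whose interiors avoid $\mathcal P$. They start at an old vertex or in the copy of $\cX$. They end with a cut at an old vertex, or end in the copy of $\cY$ with or without a cut. Add loops on the copy of $\cY$. Every path counted by the matrix now occurs exactly once.

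A segment visits the inside of at most one group. Specify its end positions, the one of the $r$ graphs it uses, the sweep and group it visits, and its working edges. There are $\poly(rm\lambda^\mu)$ specifications. Each contributes a monomial operator on the vertices, times a flip of at most $\mu$ blocks.

Apply Lemma~\ref{power} with only the vertex register private. There are $O(rm^2)$ copies, and they commute because flips commute. By Lemma~\ref{sparse}, $\mathcal D$ costs $O(f)+\poly(\log t)$. Relative to all $J$ settings, the matrix costs $O(\delta d)$ times this amount. The table gives the stated cost, and all auxiliary registers have $\poly(rm\lambda^\mu)$ bits.
\end{proof}

\begin{definition}
We write $FMPD^{\pm}$ for the algorithm that performs Step 2 by alternating Lemmas~\ref{long} and~\ref{transfer}, with the parameters chosen in the next section.
\end{definition}

\section{Number of Operations in Multilinear Polynomial Derivatives with Subtractions}

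Step 1 takes $O(2^n)$ multiplications and Step 3 takes $O(2^n)$ divisions \cite{Aronov}. For Step 2 we have the following result.

\begin{theorem}\label{main}
For all sufficiently large $n$ there is a straight-line program that computes the partial sums \eqref{sums}, in any abelian group, with
\[
2^n\sqrt n\,(\log\log n)^{O(1)}
\]
additions and one subtraction.
\end{theorem}

\begin{proof}
First let $n$ be a large power of two, and allow $O(n)$ spare bits and any number of subtractions. Let $\lambda$ be the power of two in $[\log n,2\log n)$. With $C$ from Lemma~\ref{transfer}, put $W=\lambda^{4C}$ and $\rho=(\lambda W)^C$. All block sizes are powers of two. Consider the statement
\[
H(\beta):\qquad\Sigma(r,b)\le\psi\sqrt b\quad\text{whenever }b\le\beta,\ r\le\rho,\ rb\le n,
\]
with $1\le\psi\le(\log\lambda)^{O(1)}$ and $O(n)$ spare bits. We reach $H(n)$ in a bounded number of rounds, so the implied constants may grow at each round.

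\emph{The start.} Let $\beta$ be any fixed power of $\lambda$. Choose a power of two $\lambda'\ge16$ with $2^{\lambda'}\ge\rho\beta$ and $\lambda'=O(\log\lambda)$. For $b<\lambda'^4$, Lemma~\ref{local}(a) gives cost $\poly(\lambda')$. For larger $b\le\beta$, use Lemma~\ref{long} with parameter $\lambda'$, one-bit blocks and $\mu=1$. There $f=\poly(\lambda')$, again by Lemma~\ref{local}(a). Only $\lambda^{O(1)}$ spare bits are needed, so $H(\beta)$ holds.

\emph{Sums of flips.} Assume $H(\beta)$. Consider a sum as in Lemma~\ref{transfer} with
\[
\rho\le b\le\beta,\qquad\rho b\le n,\qquad rb\le n,\qquad R\le\sqrt n .
\]
The lemma bounds its cost by
\[
\lambda\psi'\sqrt b+W^{1/4}\,\Sigma\big(W(r+\rho),b/W\big)+\rho,\qquad\psi'=O(\psi\log^2\lambda).
\]
Apply the same lemma repeatedly to the middle term. This produces sizes $b_j=b/W^j$ and counts $r_0=r$, $r_{j+1}=W(r_j+\rho)$. They satisfy $r_jb_j\le rb+2\rho b\le3n$. In particular $r_j\le2^\lambda$ while $b_j\ge\rho$.

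Stop at the first $b_j<\rho$. Split that last sum into $\poly(\rho)$ parts, small enough that Lemma~\ref{local}(a) needs at most $n$ spare bits for each. Its cost is $\poly(\rho)$. The total cost is therefore
\[
\sum_jW^{j/4}\big(\lambda\psi'\sqrt{b/W^j}+\poly(\rho)\big)=O(\lambda\psi'\sqrt b)+\poly(\rho)\,b^{1/4}.
\]
The extra bits before the last sum number at most $\rho R+\sum_{b_j\ge\rho}\rho(b_j+6n/b_j)=O(n)$. There is thus a fixed power $b_*\ge\rho$ of $\lambda$, the same in all rounds, such that the cost is
\begin{equation}\label{f}
f=O(\lambda\psi'\sqrt b)\qquad\text{for }b\ge b_* .
\end{equation}
Choose $b_*$ also so that $\sqrt{b_*}$ exceeds the term $\poly(\log t)$ of Lemma~\ref{long} for all $t\le n$.

\emph{One round.} Assume $H(\beta)$ for a power of two $\beta\ge\rho b_*$. Fix a small constant $c>0$ and a power of two $m_0\in[n^c/2,n^c]$. We prove $H(\beta m_0)$. Let $\beta<p\le\beta m_0$, $r\le\rho$ and $rp\le n$. Put
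\[
m=\max(\rho,p/\beta),\qquad b=p/m,\qquad\mu=\lfloor c\lambda/\log\lambda\rfloor .
\]
Then $b_*\le b\le\beta$, $\rho b\le n$, $m\ge\lambda^4$ and $rm\lambda^\mu\le n^{4c}$. For $c$ small, Lemma~\ref{long} applies with $t\le\sqrt n$. Its sums of flips use $rm$ blocks with $rmb\le n$ bits in all, so they satisfy \eqref{f}. Hence
\[
\Sigma(r,p)=O\Big(\frac{\sqrt{m\log\lambda}}{\mu}\,\lambda\psi'\sqrt b\Big)=O(\psi\log^4\lambda)\sqrt p ,
\]
with $O(n)$ spare bits. After $O(1/c)$ rounds we have $H(n)$.

\emph{Removing the spare bits.} We have found a constant $K$ such that, for powers of two $b\le k$ with $k$ large, $Q^{\otimes b}$ costs $\sqrt b\,(\log\log k)^{O(1)}$ with $Kk$ spare bits. For arbitrary large $n$, let $k$ be the largest power of two not exceeding $n/(K+1)$. Divide the index bits into $O(1)$ sets of size $k$ and sets whose sizes are distinct smaller powers of two. Flip the sets in turn, using the other index bits as spare bits. The square roots of the sizes sum to $O(\sqrt n)$. This gives the stated number of additions and subtractions.

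\emph{Keeping one subtraction.} As in Valiant's use of a single negation \cite{Valiant}, we carry values of both signs. Compute $s=\sum_jq_j$ and all $s_j=\sum_{i\ne j}q_i$ by prefix and suffix sums, with $O(2^n)$ additions. The one subtraction is $-s=s-(s+s)$. Then $-q_j=s_j+(-s)$ and $0=s+(-s)$. From here on, store every intermediate value together with its negative. Each operation of the program becomes two additions.

All identities used are identities of integer linear forms, so they hold in every abelian group.
\end{proof}

The table compares the operation counts for Step 2.
\begin{center}
\begin{tabular}{|l|c|c|}
\hline
\textbf{Operations allowed}&\textbf{Number divided by $2^n$}&\textbf{Source}\\\hline
Additions only&exactly $n/2$&\cite{Aronov,Kennes}\\
Linear operations over any field&at most $n^{1/2+o(1)}$&\cite{Tomar}\\
$+$, $-$, multiplication by rationals&$O(\sqrt n)$&\cite{Alman,Ye}\\
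Additions and subtractions&$\Omega(\sqrt n)$&\cite{Morg,Tomar}\\
Additions and one subtraction&at most $\sqrt n\,(\log\log n)^{O(1)}$&Theorem~\ref{main}\\\hline
\end{tabular}
\end{center}
Thus the restriction to additions in Aronov's theorem cannot be relaxed by even one operation. Over $\mathbb F_2$, Theorem~\ref{main} gives XOR circuits of the same size for the Sierpi\'nski matrix. We have not removed the factor $(\log\log n)^{O(1)}$. The constants are far too large for practical use, and we make no claim about rounding errors.

\section{Multilinear Polynomial Derivatives and Faster Fourier Transforms}\label{fft}

The resemblance between $FMPD$ and the FFT noted in \cite{Aronov} persists below $n2^n$ operations. Since
\[
\begin{pmatrix}1&1\\1&-1\end{pmatrix}=Q^\top\begin{pmatrix}1&0\\0&-2\end{pmatrix}Q,
\]
two runs of $FMPD^\pm$ and $2^n$ multiplications by powers of $-2$ compute the Walsh--Hadamard transform over any ring. Here $Q^\top$ differs from $Q$ only by signs and the order of the indices.

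Several tools used above come from the recent Fourier algorithms, as presented in \cite{Ye}. They include the three passes behind \eqref{nine}, credited there to Bebel, and Ye's control graph. They also include Alman's isolated moves and conjugated subset sums, which underlie Lemma~\ref{grid} and \eqref{comm}. Over $\mathbb Q$, Alman's polylogarithmic bound for batches of sparse maps \cite[Lemma 15.2(a)]{Ye} is the counterpart of Lemmas~\ref{cube} and~\ref{sparse}. His treatment of sums of chirps plays a role similar to that of Lemma~\ref{transfer}. It allows triangular errors, which are later removed by a correction and a change of basis over $\mathbb Q$.

The halving argument of Lemma~\ref{transfer}, formula \eqref{last} and Lemma~\ref{power} use only exact identities with short integer coefficients. This is what allows Step 2 to be carried out without multiplications.

\end{document}
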